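# GAUSSIAN SVM TRAINING AT SMALL CONSTANT SPACING SIMULATES SPARSE LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We reduce sparse linear programming to Gaussian support vector machine training over a fixed two-symbol alphabet. For every $\eta>0$ and every polynomial bound on the program's entries, solution size and inverse accuracy, there is a constant $a_0>0$ with the following property. At every fixed spacing $a\le a_0$, a feasible program with $N$ nonzeros is solved approximately by one training run on at most $N^{1+\eta}$ inputs from $\{0,a\}^d$. The cube has at most $N^{1+\eta}$ vertices, so exact kernel products are cheap. One version uses soft margins with bias, any fixed box cap, repeated inputs with conflicting labels, and inverse-polynomial objective error. Another uses distinct inputs, hard margins or polynomially large caps, and additive error one. Unless such programs can be solved in time $N^{2-\delta}$ for one fixed $\delta>0$, the exponent saving in recent subquadratic training bounds must therefore vanish as the alphabet spacing decreases, already in dimension $2\log n$. The main construction separates valid from invalid encodings by $\Omega(\log N)$ polynomial degrees. Each degree costs a constant factor in the Gaussian norm, and these factors accumulate to the required polynomial gap.

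## 1 INTRODUCTION

A Gaussian support vector machine (SVM) is trained by solving a convex quadratic program with a dense matrix (Cortes & Vapnik, 1995). An iterative solver pays for each product with that matrix, and the geometry of the data determines how many products it needs. Structure in the inputs may reduce one cost and leave the other intact.

Anonymous (2026) controls both costs for inputs in $\{0,a\}^d$ with $d\le C\log n$. Their Theorem 1 reaches additive dual error

$$\varepsilon_n=\exp[-(\log n)^3]$$

in $n^{2-\delta(C)+o(1)}$ operations, provided the spacing $a$ exceeds a constant depending on $C$. Their kernel products work at every spacing. Separation enters only through the iteration bound, and their conclusion suggests that sharper spectral estimates might weaken it.

The standard lower bounds do not explain this assumption. They embed a closest-pair problem and let the dimension constant grow as the excluded exponent approaches two (Backurs et al., 2017; Gu et al., 2025). When the inputs nearly fill the cube, closest pairs and kernel products can both be computed in close to linear time.

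We ask whether *a fixed alphabet can make training hard even when kernel products are easy*. We show that it can, relative to general sparse linear programming.

Table 1: Training on $\{0,a\}^d$, with $\lambda=\tanh(a^2/2)$. Rows 1–2 are upper bounds at error $\varepsilon_n$ that follow from Anonymous (2026). In rows 3–4, $a_0$ is a constant depending on $\eta$ and on the program's polynomial bounds.

| Fixed spacing | Other conditions | Result |
|---|---|---|
| $a$ large in terms of $C$ | $d\le C\log n$ | Time $n^{2-\delta(C)+o(1)}$ |
| $a^2>\log(5/3)$ | $2^d\le n^{1+o(1)}$ | Time $n^{1+\frac12\log_2(1/\lambda)+o(1)}$, truly subquadratic |
| $a\le a_0$ | $2^d\le n^{1+\eta}$; bias; any fixed cap; conflicting repetitions; error $n^{-O(1)}$ | Solves programs of size $N\ge n^{1/(1+\eta)}$ (Theorem 1) |
| $a\le a_0$ | $2^d\le n^{1+\eta}$; distinct inputs; hard margin or large polynomial cap; error $1$ | Solves programs of size $N\ge n^{1/(1+\eta)}$ (Theorem 6) |

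### 1.1 Contributions and Approach

**Constant Hyperparameters.** Theorem 1 reduces polynomially bounded sparse linear programs to the soft-margin SVM with bias. Neither the bandwidth nor the box cap depends on the input size. The size grows from $N$ to at most $N^{1+\eta}$, and the spacing needed is $2^{-O(c/\eta^4)}$ for programs bounded by $N^c$.

**Distinct Inputs.** Theorem 6 removes repetitions for hard margins, with or without bias. Under a quadratic-time hypothesis for sparse linear programs, both theorems exclude any exponent below two that is uniform over constant spacings (Corollary 8). We do not show that one fixed spacing requires $n^{2-o(1)}$ time.

**The Mechanism.** On the cube, each additional polynomial degree multiplies the squared Gaussian norm by $1/\lambda$. One could encode the solutions of a program by polynomials of one degree and force non-solutions to have the next degree. That reduction would lose polynomial factors in $N$, so it would need $\lambda=N^{-\Omega(1)}$ and hence a vanishing spacing. A constant spacing calls for a gap of $\Omega(\log N)$ degrees.

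There is an obstacle to such a gap. Multiplying a polynomial by one coordinate erases half the cube and adds only one degree. A variable stored at a single vertex can therefore be changed cheaply. We store each value as an average over a coset of a linear code. All cosets have the same low-order moments, so a low-degree multiplier rescales every stored value equally. Fixing the predictor on a band of Hamming layers then gives the degree gap (Lemma 5). All constraints share this band, which keeps the instance small.

### 1.2 Related Works

**Hardness of kernel methods.** Backurs et al. (2017) and Gu et al. (2025) give conditional quadratic lower bounds for Gaussian SVMs, and Aggarwal & Alman (2022) do so for Gaussian summation. Saha et al. (2026) prove hardness of bichromatic closest pair in every constructible superconstant dimension, using large integer coordinates. These reductions start from a hard proximity problem. Ours uses two symbols and at most $(1+\eta)\log_2 n$ coordinates, where that problem is easy.

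**Complete problems for linear programming.** Itai (1978) reduced linear programming to two-commodity flow, and Ding et al. (2022) made that reduction nearly linear. Kyng & Zhang (2017) proved analogous results for structured linear systems. Our three-variable normal form is a routine variant of their arithmetic gadgets. De Loera & Onn (2006) showed that line sums of three-way arrays express arbitrary linear programs. Section 3.2 is in the same spirit, but needs an array whose volume is close to the program size.

**Flat kernels and moments.** The convergence of kernel interpolation to polynomial interpolation as the kernel flattens is well studied (Driscoll & Fornberg, 2002; Barthelmé & Usevich, 2021). It motivates our use of degree, although our kernel stays fixed as the data grow. We also use coset coding (Ozarow & Wyner, 1984), symmetrization (Minsky & Papert, 1969), and total positivity of birth–death chains (Karlin & McGregor, 1959).

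## 2 Preliminaries

### 2.1 The Optimization Problems and Accuracy

We identify $\{0,a\}^d$ with $\{0,1\}^d$ and put

$$q=e^{-a^2},\qquad \lambda=\frac{1-q}{1+q}=\tanh(a^2/2)\le a^2,\qquad K(x,x')=q^{|x-x'|},$$

where $|\cdot|$ is the $\ell_1$ norm. For inputs $x_i$ with labels $y_i\in\{-1,1\}$, let $Q_{ij}=y_iy_jK(x_i,x_j)$. Training to error $\varepsilon$ means returning a feasible $\widehat\alpha$ whose value is within $\varepsilon$ of the maximum of

$$F(\alpha)=\mathbf 1^\top\alpha-\tfrac12\alpha^\top Q\alpha,\qquad \alpha\in[0,U]^n .$$

A bias adds the constraint $y^\top\alpha=0$, and $U=\infty$ is the hard margin. We count real arithmetic operations and comparisons, with elementary functions at unit cost. Logarithms without a base are natural.

**Sparse linear programs.** Fix $c\ge1$. An instance of $\mathrm{LP}_c$ of size $N$ consists of an integer matrix $A$ with at most $N$ rows, columns and nonzeros, and an integer vector $b$. All entries have magnitude at most $N^c$. We are promised that $A\xi\le b$ for some $\xi$ with $\|\xi\|_\infty\le N^c$. The task is to find $\widehat\xi$ with

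$$A\widehat\xi\le b+N^{-c}\mathbf 1 .$$

This is a feasibility form of the polynomially bounded programs of Ding et al. (2022). Our reductions are unconditional. Only Corollary 8 uses the following assumption.

**Sparse LP hypothesis.** *For every $\delta>0$ there is $c$ such that no bounded-error randomized algorithm solves $\mathrm{LP}_c$ in $O(N^{2-\delta})$ operations.*

An equation is a pair of inequalities. The hypothesis therefore follows from the same assertion for sparse linear systems with polynomially bounded entries, condition number and inverse accuracy. Kyng et al. (2020) base lower bounds on assumptions of this kind. For those systems the best general bound we know is $\widetilde O(N^2)$, attained by conjugate gradients in exact arithmetic and by Kelner (2026) in bit operations.

### 2.2 Degree and the Gaussian Norm

For functions on $\{0,1\}^D$, let $\langle\cdot,\cdot\rangle$ be the ordinary dot product. Let $\langle f,g\rangle_H=f^\top K^{-1}g$, where $K$ is the kernel matrix of the whole cube. Then $f(x)=\langle f,K(x,\cdot)\rangle_H$, so $|f(x)|\le\|f\|_H$. Restriction to a subcube does not increase this norm. Write $\chi(x)=(-1)^{|x|}$.

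Say that $\gamma$ has *order* $s$ if $\langle\gamma,p\rangle=0$ for every polynomial $p$ of degree less than $s$. Orders add under tensor products. A Fourier character of degree $s$ is an eigenvector of $K$ with eigenvalue $(1+q)^D\lambda^s$. Hence

$$\deg f\le s\quad\Longrightarrow\quad \|f\|_H^2\le 2^D\lambda^{-s}\|f\|_\infty^2. \tag{1}$$

If $\gamma$ has order $s$, then

$$\gamma^\top K\gamma\le2^D\lambda^s\|\gamma\|_2^2,\qquad |\langle\gamma,f\rangle|\le 2^D\lambda^{s/2}\|\gamma\|_\infty\|f\|_H. \tag{2}$$

Put $f_\alpha=\sum_i\alpha_iy_iK(x_i,\cdot)$. By SVM duality, a dual optimum $\alpha^*$ gives the kernel part $f_{\alpha^*}$ of an optimal primal predictor. First-order optimality shows that a solution of error $\varepsilon$ satisfies

$$\|f_{\widehat\alpha}-f_{\alpha^*}\|_\infty^2\le(\widehat\alpha-\alpha^*)^\top Q(\widehat\alpha-\alpha^*)\le2\varepsilon. \tag{3}$$

All values of $f_{\widehat\alpha}$ can be computed in $O(n+2^dd)$ operations, by applying the tensor factors of $K$ one at a time. Combining this product with Lemmas 4–5 and Appendix E.2 of Anonymous (2026) gives row 2 of Table 1.

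## 3 The Soft-Margin Reduction and Its Combinatorial Core

**Theorem 1.** *For every $c\ge1$ and $\eta\in(0,1/3]$ there is $a_0=2^{-O(c/\eta^4)}$ such that the following holds for all fixed $a\in(0,a_0]$ and $U\in(0,\infty)$. From an $\mathrm{LP}_c$ instance of sufficiently large size $N$, one can construct $n$ labeled inputs in $\{0,a\}^d$ with*

$$N\le n\le N^{1+\eta},\qquad 2^d\le N^{1+\eta}. \tag{4}$$

*Inputs may repeat with conflicting labels. Any solution of the SVM with bias and cap $U$, to error $n^{-c'}$, yields a solution of the program. Here $c'$ depends only on $c,\eta,a,U$. Construction and decoding take $O(N^{1+\eta})$ expected operations.*

Throughout the proof, $N$ is large in terms of the fixed parameters. The constants in exponents $O(c)$ are absolute.

### 3.1 Inequalities With Three Variables

**Lemma 2.** *From an $\mathrm{LP}_c$ instance one can construct, in $N^{1+o(1)}$ operations, a system of $O(cN\log N)$ linear forms*

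$$L_e(z)=\sum_{v\in e}s_{ev}z_v,\qquad s_{ev}\in\{-1,1\}.$$

*Each form has at most three distinct variables, and each variable occurs in at most three forms. One form is a single distinguished variable $z_o$. Moreover:*

1. *Some $z$ with $\|z\|_\infty\le N^{O(c)}$ has $L_e(z)\ge1$ for every $e$.*
2. *Any $z$ with $z_o>0$ and $L_e(z)\ge-z_o/10$ for every $e$ yields a solution of the program in $O(N)$ operations.*

Appendix A gives the proof.

### 3.2 Encoding the Inequalities in an Array

Fix an odd integer $t\ge7$. A *word* is an element of $[M]^t$. A *line* is a set of words obtained by fixing all positions but one. A *line function* assigns weights to lines and gives each word the sum of the weights of its $t$ lines:

$$G(w)=\sum_{j=1}^tG_j(w_{-j}).$$

A *box* is a signed measure $\beta=\bigotimes_{j=1}^t(\delta_{w_j}-\delta_{w'_j})$ with $w_j\ne w'_j$ for all $j$. It sums to zero on every line, so it annihilates every line function.

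**Lemma 3.** *From the system of Lemma 2 one can construct, in $N^{1+o(1)}$ expected operations, an integer $M_0\le N^{1/(t-1)+o(1)}$, distinct words $w^v\in[M_0]^t$, and functions $\nu_e:[M_0]^t\to\{-1,0,1\}$. The supports $S_e$ of the $\nu_e$ are disjoint, contain no $w^v$, and have size at least $2^t-3$. Moreover:*

1. *Each $\nu_e-\sum_{v\in e}s_{ev}\delta_{w^v}$ is a signed sum of at most four boxes.*
2. *Some line function $G$, with weights of magnitude at most $N^{O(c)}$, satisfies $G(w^o)\ge1$ and $\nu_e(w)G(w)\ge1$ for all $e$ and $w\in S_e$.*

*Proof.* We first use a large alphabet, with one letter $v$ for each variable and two letters $e^0,e^1$ for each form. Let $w^v=(v,\dots,v)$.

The *central box* of $e$ is $\beta_e=(\delta_{e^0}-\delta_{e^1})^{\otimes t}$. For each $v\in e$, choose a corner $w^{ev}$ of this box, called a *terminal*, with $\beta_e(w^{ev})=-s_{ev}$. The $i$th terminal has $e^1$ in position $2i-1$, possibly also in position $2i$, and $e^0$ elsewhere. This permits either sign and makes the terminals pairwise nonadjacent.

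The *wire box* $\beta_{ev}=\bigotimes_j(\delta_{w^{ev}_j}-\delta_v)$ has coefficient $1$ at $w^{ev}$. Since $t$ is odd, it has coefficient $-1$ at $w^v$. Define $\nu_e$ by

$$\nu_e-\sum_{v\in e}s_{ev}\delta_{w^v}=\beta_e+\sum_{v\in e}s_{ev}\beta_{ev}. \tag{5}$$

The terminals cancel. Thus $S_e$ consists of all corners of these boxes except the terminals and the words $w^v$. Each word of $S_e$ contains a letter of $e$, and $2^t-3\le|S_e|\le2^{t+2}$. This gives the support claims and part 1.

For part 2, call a line *private to $e$* if its fixed positions contain $e^0$ or $e^1$. It contains no $w^v$ and no word of another support. If it meets $S_e$, it does so in exactly two words. There are three cases:

- Its fixed positions contain a variable $v$. It then contains two corners of $\beta_{ev}$.
- They contain no variable, and the line has no terminal. It then contains two central corners.
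- They contain no variable, and the line has a terminal. It then contains the other central corner and one corner of that terminal's wire box.

The two words have opposite signs under $\nu_e$, because (5) sums to zero on the line. The private lines therefore form a bipartite graph on $S_e$. This graph is connected. Indeed, a $t$-cube stays connected after deleting at most three vertices, and the third case joins every wire box to the central box.

Take $z$ from part 1 of Lemma 2. Give weight $z_v$ to the line through $w^v$ in direction one, and call the resulting line function $G^0$. By (5), $\langle\nu_e,G^0\rangle=L_e(z)$. Hence the demands

$$\nu_e(w)\frac{L_e(z)}{|S_e|}-G^0(w),\qquad w\in S_e,$$

have equal totals on the two sides of the bipartite graph. Removing the leaves of a spanning tree one by one gives edge weights that meet these demands. Each weight is bounded by the total absolute demand. Put these weights on the private lines and multiply all weights by $2^{t+2}$. This proves part 2.

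Finally, Appendix B maps the letters in each position into $[M_0]$, so that distinct lines through box corners have distinct images. Distinct corners then have distinct images, and boxes map to boxes. Transfer each line's weight to its image, and give the other lines weight zero. All the stated properties are preserved. □

## 4 A Degree Gap on the Boolean Cube

We now represent each position of a word by a block of $\ell$ bits. For an integer $k\ge t$, set

$$h=4t^2,\qquad \ell=hk,\qquad r=\ell/2,\qquad m=\lfloor k/t\rfloor,\qquad D=t\ell .$$

Note that $r$ is even. *Layer* $i$ consists of the strings in $\{0,1\}^\ell$ of weight $i$.

### 4.1 Many Sets With the Same Low-Order Moments

**Lemma 4.** *Layer $r$ contains disjoint sets $P_1,\dots,P_M$ of equal size, with $M\ge2^{(1-2/t)\ell}$, such that $\Pr_{z\in P_i}[x\le z]$ does not depend on $i$ whenever $|x|\le m$. They can be constructed in $2^\ell\operatorname{poly}(\ell)$ expected operations.*

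*Proof.* Put $h'=h-2t+1$. Since $\binom h{h/2}\ge2^h/(h+1)\ge2^{h'}$, we can identify $\mathbb F_2^{h'}$ with a set of balanced strings of length $h$. Concatenation embeds $(\mathbb F_2^{h'})^k$ in layer $r$.

Let $\mathcal C$ be the span of $mh'+k+1$ independent uniform vectors in this space. At most $2^{k+mh'}$ nonzero linear functionals involve at most $m$ of the $k$ factors. With probability at least $1/2$, none of them vanishes on $\mathcal C$. Check this and resample if necessary.

Then $\mathcal C$ projects onto every product of $m$ factors, so every coset has the uniform marginal there. The event $x\le z$ involves at most $m$ factors. Take the $P_i$ to be the cosets. Their number satisfies

$$\log_2M\ge kh'-mh'-k-1\ge\ell-2tk-\ell/t-1\ge(1-2/t)\ell. \qquad\square$$

### 4.2 Passing Between the Array and the Cube

Write $x=(x_1,\dots,x_t)\in\{0,1\}^D$. The *cell* of a word $w$ is $P_w=\prod_jP_{w_j}$. All cells have the same size $\kappa\le2^{2\ell}$. Let $\bar f(w)$ be the average of $f$ over $P_w$. Define the *band*

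$$Z=\{x:\ m<|x_j|\le r\text{ for all }j,\text{ and }|x_j|<r\text{ for some }j\}.$$

**Lemma 5.**

1. *Let $G$ be a line function on $[M]^t$ with weights of magnitude at most $W$. Some polynomial $g$ of degree at most $tr-m-1$ vanishes on $Z$, equals $G(w)$ throughout each cell $P_w$, and has $\|g\|_\infty\le tW2^D$.*
2. *Let $p_0$ have degree less than $tr$ and be constant on the union of all cells. For every function $f$ and every box $\beta$,*

$$|\langle\beta,\bar f\rangle|\le\sum_{x\in Z}|f(x)-p_0(x)|+2^D\lambda^{tr/2}\|f\|_H. \tag{6}$$

*Proof.* On one block, define

$$\phi_0(x)=\binom{|x|-m-1}{r-m-1},\qquad \phi_i(x)=\sum_{z\in P_i}\ \prod_{l:z_l=1}x_l\quad(i\in[M]).$$

The binomial coefficient is read as a polynomial in $|x|$. The degrees are at most $r-m-1$ and $r$, respectively. All these polynomials vanish on layers $m+1,\dots,r-1$. On layer $r$, we have $\phi_0=1$, and $\phi_i$ is the indicator of $P_i$. On the whole block, $|\phi_0|\le2^\ell$ and $\sum_{i\ge1}|\phi_i|\le2^\ell$. Part 1 follows by taking

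$$g(x)=\sum_{j=1}^t\phi_0(x_j)\sum_{w_{-j}}G_j(w_{-j})\prod_{j'\ne j}\phi_{w_{j'}}(x_{j'}).$$

For part 2, put $\gamma_i(x)=\chi(x)\Pr_{z\in P_i}[x\le z]$. This is an average of parity measures on $r$-dimensional subcubes, so it has order $r$. It vanishes above layer $r$, and on layer $r$ it is the uniform probability measure on $P_i$. By Lemma 4, a difference $\gamma_i-\gamma_{i'}$ also vanishes on layers $0,\dots,m$.

For $\beta=\bigotimes_j(\delta_{w_j}-\delta_{w'_j})$, let $\Gamma=\bigotimes_j(\gamma_{w_j}-\gamma_{w'_j})$. It has order $tr$, satisfies $\|\Gamma\|_\infty\le1$, and is supported on $Z$ and the cells. Since $\beta$ annihilates constants,

$$\langle\Gamma,f\rangle=\langle\Gamma,f-p_0\rangle=\langle\beta,\bar f\rangle+\sum_{x\in Z}\Gamma(x)\big(f(x)-p_0(x)\big).$$

Applying (2) to the left side proves (6). □

Valid encodings thus have degree below $tr-m$. A function that vanishes on the band needs degree at least $tr$ to violate a box relation.

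### 4.3 Choosing the Parameters

Let $t$ be the least odd integer with $t\ge7/\eta$, so $t\ge21$. Let $k$ be the least integer with

$$2^{(1-2/t)\ell}\ge\max\{M_0,N^{1/(t-1)}\}.$$

Regard the words of Lemma 3 as words in $[M]^t$. We have

$$\ell=\Big(\frac{t}{(t-1)(t-2)}+o(1)\Big)\log_2N .$$

In particular, $D\ge(1+3/t)\log_2N$. Also $|Z|\ge\binom\ell{r-1}^t\ge2^D/\operatorname{poly}(\ell)$. Therefore

$$N\le|Z|\le2^D,\qquad 2^{D+2\ell}\le N^{1+6/t+o(1)}. \tag{7}$$

Since $6/t<\eta$, the last bound leaves room for all polylogarithmic factors below.

For a sufficiently large absolute constant $A_0\ge4$, put

$$T=\lambda^{-(tr-m)}2^{A_0cD}.$$

We will use two polynomials of degree at most $tr-m$ whose values are bounded by $4^D+N^{O(c)}2^D$. By (1) and (7), $A_0$ can be chosen so that both have squared norm at most $T$.

Set $a_0=2^{-4t^4(12+A_0c)}$. Since $m\ge D/(8t^4)$ and $\lambda\le a^2$, every $a\le a_0$ satisfies

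$$\zeta:=2^{5D}\lambda^{tr/2}\sqrt T=\lambda^{m/2}2^{(5+A_0c/2)D}\le2^{-D}\le10^{-3}. \tag{8}$$

The constant $a_0$ is independent of $N$ because the degree gap $m$ is proportional to $D$.

## 5 From the Degree Gap to SVM Training

*Proof of Theorem 1.* Take $d=D$ and $\Lambda=1000\kappa$. Place the following examples at each indicated vertex.

| Location | Positive copies | Negative copies |
|---|---|---|
| $Z$ | $2\Lambda$ | $\Lambda$ |
| $P_w$ with $\nu_e(w)=1$ | $\Lambda$ | $\Lambda$ |
| $P_w$ with $\nu_e(w)=-1$ | $\Lambda$ | $0$ |
| $P_{w^o}$ | $0$ | $1$ |

There are between $|Z|$ and $3000\cdot2^{D+2\ell}$ examples, so (7) gives (4).

**The loss.** The primal minimizes $\frac12\|f\|_H^2$ plus $U$ times the total hinge loss of $f+\theta$, where $\theta$ is the bias. Put $g=1-\theta-f$ and $z_v=\bar g(w^v)$. A positive example has loss $g(x)_+$. A negative example has loss $(2-g(x))_+\ge2-g(x)$.

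With $n_-$ negative examples, the total loss is therefore at least

$$2n_-+\Lambda V-\kappa z_o,\qquad V=\sum_{x\in Z}|g(x)|+\sum_e\sum_{w\in S_e}\sum_{x\in P_w}\big(-\nu_e(w)g(x)\big)_+ . \tag{9}$$

Equality holds if $g\le2$ everywhere.

**A comparison predictor.** Apply part 1 of Lemma 5 to the line function of Lemma 3, obtaining $g^0$. This polynomial has $\|g^0\|_H^2\le T$, has $V=0$, and is at least one on $P_{w^o}$. Take $\theta=1$ and $f=-(U\kappa/T)g^0$. Then $\|g\|_\infty\le U\kappa/\sqrt T\le U2^{-D}\le2$. By (9), the primal objective of this predictor is at most

$$2Un_--\frac{U^2\kappa^2}{2T}.$$

**The optimum.** From now on, let $f,\theta,g,z,V$ belong to a primal optimum. Comparing objectives and dividing by $U\kappa$ gives

$$z_o\ge1000V+\frac{\|f\|_H^2}{2U\kappa}+\frac{U\kappa}{2T}\ge1000V+\frac{\|f\|_H}{\sqrt T}. \tag{10}$$

In particular, $z_o\ge U/(2T)>0$. Apply (6) with the constant polynomial $p_0=1-\theta$. By (8) and (10), every box satisfies

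$$|\langle\beta,\bar g\rangle|=|\langle\beta,\bar f\rangle|\le V+\zeta\|f\|_H/\sqrt T\le z_o/1000 .$$

Also $\langle\nu_e,\bar g\rangle\ge-V\ge-z_o/1000$. Part 1 of Lemma 3 now gives

$$L_e(z)\ge-5z_o/1000\qquad\text{for every }e. \tag{11}$$

**Decoding.** Let $\widehat\alpha$ have error $\varepsilon\le10^{-8}(U/T)^2$. For fixed $a$ we have $T=n^{O(1)}$, so some error $n^{-c'}$ suffices. Fix $x^0\in Z$ and set

$$\widehat z_v=f_{\widehat\alpha}(x^0)-\overline{f_{\widehat\alpha}}(w^v).$$

At the exact optimum this expression equals $z_v-g(x^0)$. Hence (3) and (10) give

$$|\widehat z_v-z_v|\le V+2\sqrt{2\varepsilon}\le z_o/500 .$$

With (11), this yields $\widehat z_o\ge0.998z_o>0$ and $L_e(\widehat z)\ge-0.011z_o\ge-\widehat z_o/10$. Part 2 of Lemma 2 solves the program. Listing the examples, evaluating $f_{\widehat\alpha}$ and averaging over cells cost $O(N^{1+\eta})$ operations by (7). □

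## 6 Distinct Inputs and Hard Margins

In Section 5, conflicting labels hold the predictor in place on the band. A hard-margin constraint acts in only one direction, so distinct inputs require another device.

**Theorem 6.** *Let $c,\eta,a_0$ be as in Theorem 1, and fix $a\in(0,a_0]$. From an $\mathrm{LP}_c$ instance of sufficiently large size $N$, one can construct $n$ distinct labeled inputs in $\{0,a\}^d$ satisfying (4). Any solution to additive error one, with or without bias, yields a solution of the program, provided*

$$\sqrt n\,(1-q)^{-d}\le U\le\infty .$$

*This lower bound on $U$ is polynomial in $n$. Construction and decoding take $O(N^{1+\eta})$ expected operations.*

We attach small parity-labeled cubes to the band, which makes any excess margin there expensive. The argument needs the signs of certain interpolation coefficients.

**Lemma 7.** *Let $J\subseteq\{0,1\}^\ell$ be a union of $s+1$ consecutive layers. There are coefficients $b(x)$, $x\in J$, such that $\sum_{x\in J}b(x)K(x,\cdot)$ equals $\chi$ on $J$, and*

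$$\chi(x)b(x)\ge16^{-\ell}\lambda^{-s}\qquad(x\in J).$$

Appendix C proves the lemma using total positivity.

*Proof of Theorem 6.* We first treat the hard margin without bias.

**The base labels.** Label $x\in Z$ by $\chi(x)$. For $w\in S_e$, label every point of $P_w$ by $\nu_e(w)$. Define

$$p_0(x)=\prod_{j=1}^t\Big[(-1)^{m+1}\sum_{i=0}^{r-m-1}(-2)^i\binom{|x_j|-m-1}{i}\Big].$$

By the binomial theorem, $p_0=\chi$ on $Z$ and $p_0=1$ on the cells. Its degree is at most $t(r-m-1)$, and $\|p_0\|_\infty\le4^D$.

Take $G$ from Lemma 3. Apply part 1 of Lemma 5 to the line function $G-1$, and add $p_0$. The resulting polynomial $p$ equals $\chi$ on $Z$, has margin at least one on all labeled cells, and satisfies $\|p\|_H^2\le T$.

**The attached cubes.** Put $R=t(m+2)$ and add coordinates $u=(u_1,\dots,u_t)\in(\{0,1\}^R)^t$. Place the base examples at $u=0$. For each $j$, let

$$Z_j=\{x\in Z:|x_j|<r\},\qquad C_j=\{u:u_{j'}=0\text{ for all }j'\ne j\}.$$

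Include every point of $\bigcup_jZ_j\times C_j$ once, with label $\chi(x)\chi(u)$. This agrees with the base labels at $u=0$.

Each $Z_j$ is a product of unions of consecutive layers. Tensoring Lemma 7 gives a function $\pi_j=\sum_{x\in Z_j}b_j(x)K(x,\cdot)$ that equals $\chi$ on $Z_j$, with

$$\chi(x)b_j(x)\ge16^{-D}\lambda^{-t(r-m-2)} .$$

On the new coordinates, let $\psi_0(u)=K(0,u)=q^{|u|}$, and let

$$\psi_j(u)=(1-q)^{-R}\sum_{u'\in C_j}\chi(u')K(u',u)-\psi_0(u)=\chi(u_j)q^{|u|-|u_j|}-q^{|u|}.$$

Thus $\psi_j$ vanishes when $u_j=0$, and equals $\chi-\psi_0$ on $C_j$.

Set $\Pi=\sum_{j=1}^t\pi_j\otimes\psi_j$. Writing $X_i$ for the training inputs, the two expansions give

$$\Pi=\sum_i\sigma_iy_iK(X_i,\cdot),\qquad\sigma_i\ge0,$$

with $\sigma$ supported on $\bigcup_jZ_j\times C_j$. Since $1-q\le2\lambda\le1/2$, we have $(1-q)^{-R}-1\ge\frac12(2\lambda)^{-R}$. At each $X_i\in Z\times\{0\}$, it follows that

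$$\sigma_i\ge2^{-4D-R-1}\lambda^{-tr}\ge2^{-5D}\lambda^{-tr}. \tag{12}$$

**The optimum.** Consider $P=p\otimes\psi_0+\Pi$. It equals $p$ at $u=0$, and it equals the label on every $Z_j\times C_j$. So $P$ is feasible. Its two summands are orthogonal, because $\langle\psi_0,\psi_j\rangle_H=\psi_j(0)=0$. Therefore

$$\|P\|_H^2\le T+\|\Pi\|_H^2,\qquad \sum_i\sigma_i=\langle\Pi,P\rangle_H=\|\Pi\|_H^2 .$$

Let $P^*$ be the feasible predictor of least norm. Expanding the square gives

$$\|P^*-\Pi\|_H^2+2\sum_i\sigma_i\big(y_iP^*(X_i)-1\big)=\|P^*\|_H^2-\|\Pi\|_H^2\le T. \tag{13}$$

Every term on the left is nonnegative. Put $f=P^*(\cdot,0)$. Since $\Pi(\cdot,0)=0$, equations (12) and (13) imply

$$\|f\|_H^2\le T,\qquad \sum_{x\in Z}|f(x)-\chi(x)|\le2^{5D}\lambda^{tr}T\le\zeta .$$

By (6), $|\langle\beta,\bar f\rangle|\le2\zeta$ for every box. The margin constraints give $\langle\nu_e,\bar f\rangle\ge|S_e|$. Hence $z_v=\bar f(w^v)$ satisfies

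$$L_e(z)\ge|S_e|-8\zeta\ge2^t-4\qquad\text{for every }e. \tag{14}$$

**Bias, caps and error.** We use the sign-reversed copy of Anonymous (2026, Proposition 12), which builds on Backurs et al. (2017). Add one last bit, and replace each $(X_i,y_i)$ by $((X_i,0),y_i)$ and $((X_i,1),-y_i)$.

The new unbiased hard-margin dual is strictly concave and invariant under exchanging the copies, so its optimum is symmetric. Substitution shows that it gives each copy the old optimal coefficient divided by $1-q$. Its predictor equals $P^*$ when the last bit is zero, and it satisfies the bias constraint.

This optimum $\alpha^*$ also satisfies

$$(1-q)^d\|\alpha^*\|_2^2\le\alpha^{*\top}Q\alpha^*=\mathbf 1^\top\alpha^*\le\sqrt n\|\alpha^*\|_2 .$$

It therefore respects the stated cap, and all the formulations in the theorem share it.

By (3), a solution of error one determines every $z_v$ to within $\sqrt2$. Each form changes by at most $3\sqrt2$, so by (14) all forms stay positive, including $z_o$. Part 2 of Lemma 2 solves the program. Finally, $d=D+tR+1\le D+\ell$ and $|Z|\le n\le2^d$. The size and time bounds follow from (7). □

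**Corollary 8.** *Assume the sparse LP hypothesis. For every $\delta>0$ there is $a_0>0$ such that, for every fixed $a\in(0,a_0]$, no bounded-error randomized algorithm trains $n$ inputs from $\{0,a\}^d$, $d\le2\log n$, to error $\varepsilon_n$ in $O(n^{2-\delta})$ operations. This holds for each formulation in Theorems 1 and 6.*

*Proof.* We may assume $\delta\le1/2$. Take $c$ from the hypothesis for $\delta/2$, and put $\eta=\delta/4$. By (4), $d\le(1+\eta)\log_2n\le2\log n$. For large $n$, the error $\varepsilon_n$ is below both required tolerances. A training algorithm with the stated cost would solve $\mathrm{LP}_c$ in

$$O\big(N^{1+\eta}+N^{(1+\eta)(2-\delta)}\big)=O(N^{2-\delta/2})$$

expected operations. Truncating the construction at a large constant multiple of its expected time contradicts the hypothesis. □

The corollary applies to any alphabet containing two symbols within distance $a_0$. Under the hypothesis, the running times in Theorems 1 and 6 of Anonymous (2026) therefore cannot hold without separation, even for $C=2$ and symbol values independent of $n$.

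## 7 Conclusion

Gaussian SVM training over a fixed, closely spaced binary alphabet contains polynomially bounded sparse linear programming. The loss in the exponent can be made arbitrarily small by choosing a smaller constant spacing. Kernel products on the constructed instances are fast, so the difficulty lies in the optimization. Under the sparse LP hypothesis, neither better products nor better spectral estimates can give one subquadratic exponent for all fixed alphabets.

The reduction has two limits. Its spacing $2^{-O(c/\eta^4)}$ is far below $\sqrt{\log(5/3)}$, above which nearly full cubes admit truly subquadratic training. It also leaves room for a saving $\delta(a)>0$ that tends to zero with $a$. Whether a single fixed spacing requires $n^{2-o(1)}$ time remains open here.

## AI USE STATEMENT

An AI system developed the proofs and wrote this text. The proofs have not been formally verified.

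## REPRODUCIBILITY STATEMENT

The results are theoretical. Sections 2–6 and the appendices contain all constructions, parameters and proofs.

## A Proof of the three-variable normal form

*Proof of Lemma 2.* Put $B=2\lceil N^c\rceil$, and consider the integer linear forms

$$O_i(\xi',\tau)=B\big(b_i\tau-(A\xi')_i\big)+\tau .$$

Compute them by a circuit whose gates copy a node, add two distinct nodes, or negate an input. Use binary trees for copying and summation, and repeated doubling for the coefficients. A doubling adds two copies of a node. The circuit has size $O(cN\log N)$, depth $\Delta=O(c\log N)$ and fan-out at most two. We arrange that output gates feed no other gate.

Introduce a variable for every node. For each gate, include the form

$$(\text{the gate's operation applied to its input variables})-(\text{the gate's variable}).$$

Include each output variable as a form by itself. Finally, let $\tau_0=\tau$. For $1\le i\le\Delta$, add variables $\tau_i,u_i,u_i'$ and the forms

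$$\tau_{i-1}-u_i-u_i',\qquad u_i-\tau_i,\qquad u_i'-\tau_i .$$

Set $z_o=\tau_\Delta$ and include it as a form. The bounds on size and occurrences hold by construction.

For part 1, set $\tau_\Delta=1$, $u_i=u_i'=\tau_i+1$ and $\tau_{i-1}=2\tau_i+3$. Then $\tau=4\cdot2^\Delta-3$. Take $\xi'=\tau\xi$ for a promised solution $\xi$, so that $O_i\ge\tau$. Set each gate variable to the result of its operation minus one. By induction on depth, each variable is at most $2^\Delta-1$ below its exact circuit value. All output variables are therefore at least one, and all other forms equal one. Every value has magnitude $N^{O(c)}$.

For part 2, put $\rho=z_o/10$. The added forms give $\tau_{i-1}-3\rho\ge2(\tau_i-3\rho)$, so $\tau\ge2^\Delta\rho>0$. Negation is applied only to inputs. Induction therefore shows that each gate variable exceeds its exact circuit value by at most $(2^\Delta-1)\rho$. The output forms give $O_i\ge-2^\Delta\rho\ge-\tau$. Consequently,

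$$A(\xi'/\tau)\le b+(2/B)\mathbf 1\le b+N^{-c}\mathbf 1. \qquad\square$$

## B Reducing the alphabet

Let $\mathcal L$ be the set of lines through box corners in the proof of Lemma 3. Represent a line by its direction and its $t-1$ fixed letters. We have $|\mathcal L|=O_t(cN\log N)$, and every letter occurs in $O_t(1)$ of these lines.

Put $M_1=\lceil|\mathcal L|^{1/(t-1)}\rceil$. For each position $j$ and letter $\omega$, choose $H_j(\omega)\in[M_1]$ independently and uniformly. Greedily partition $\mathcal L$ into $O_t(1)$ families, each consisting of lines with one direction and pairwise disjoint letter sets.

Within a family, the images are independent and uniform among $M_1^{t-1}\ge|\mathcal L|$ possibilities. A given image is attained at least $s$ times with probability at most $1/s!$. By a union bound, with probability at least $1/2$ every image has $O_t(\log N)$ preimages in all of $\mathcal L$. Check this by sorting, and resample on failure.

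Join two distinct letters if they occur in lines with the same image. This graph has maximum degree $O_t(\log N)$, so it has a greedy proper coloring with $O_t(\log N)$ colors. In position $j$, map $\omega$ to the pair consisting of $H_j(\omega)$ and the color of $\omega$.

Two distinct lines with the same image under the $H_j$ differ in some fixed letter. Those two letters have different colors. The new map is therefore injective on $\mathcal L$. Its alphabet has size

$$M_0=O_t(M_1\log N)\le N^{1/(t-1)+o(1)},$$

and the expected work is $N^{1+o(1)}$.

## C Signs of the interpolation coefficients

*Proof of Lemma 7.* Let $I$ be the interval of weights defining $J$. Let $k_{ij}$ be the average of $K(x,x')$ over $x$ in layer $i$ and $x'$ in layer $j$.

The matrix $K/(1+q)^\ell$ is the transition matrix of independent rate-one bit flips, run for time $\frac12\log(1/\lambda)$. The Hamming weight of this process is a continuous-time birth–death chain, with transition probabilities $\binom\ell jk_{ij}/(1+q)^\ell$. Every minor of the transition matrix of such a chain is nonnegative (Karlin & McGregor, 1959). The same therefore holds for $(k_{ij})$.

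The principal submatrix $k_I$ is positive definite. By the cofactor formula, $(-1)^{i+j}(k_I^{-1})_{ij}\ge0$. Put

$$\vartheta=k_I^{-1}\big((-1)^j\big)_{j\in I},\qquad b(x)=\vartheta_{|x|}\Big/\binom\ell{|x|}.$$

By permutation symmetry, $\sum_{x\in J}b(x)K(x,\cdot)=\chi$ on $J$. The sign pattern of the inverse gives $(-1)^i\vartheta_i\ge(k_I^{-1})_{ii}$.

It remains to bound this diagonal entry. Let $v\in\mathbb R^I$ list the coefficients of the $s$th finite difference, so $|v_i|\ge1$ and $\|v\|_1=2^s$. Let $\gamma$ spread mass $v_i$ uniformly over layer $i$. The layer averages of a polynomial of degree below $s$ form a univariate polynomial of degree below $s$. Thus $\gamma$ has order $s$, and (2) gives

$$v^\top k_Iv=\gamma^\top K\gamma\le2^\ell\lambda^s4^s\le8^\ell\lambda^s .$$

By Cauchy–Schwarz, $(k_I^{-1})_{ii}\ge v_i^2/(v^\top k_Iv)\ge8^{-\ell}\lambda^{-s}$. Dividing by $\binom\ell i\le2^\ell$ proves the lemma. □
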